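# A note on necessary and sufficient stepsize bounds for nonmonotone gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of nonmonotone gradient methods on quadratics rests on sufficient conditions. One of the simplest, Property B of Li and Huang, bounds each stepsize by an inverse Rayleigh quotient of a recent gradient. We ask whether such a bound is also necessary, and show that it is, up to a factor of exactly two. Our main result concerns two-point stepsizes, which multiply the long Barzilai–Borwein stepsize by a function of the angle between the secant vectors. Suppose that this function is real analytic and equals one at angle zero. Then the method converges on every strictly convex quadratic if and only if the function never exceeds two. Any violation, however small, produces geometric divergence on a five-dimensional problem. For a fixed Hessian, we also find the exact worst-case $R$-factor under an arbitrary continuous, scale-invariant stepsize bound with bounded retards.

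## 1 Introduction

Consider the problem

$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-b^\top x \tag{1}
$$

with $A$ symmetric positive definite, and the iteration

$$
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{2}
$$

We write $\lambda_1$ and $\lambda_n$ for the extreme eigenvalues of $A$, and $\kappa=\lambda_n/\lambda_1$. With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the stepsizes of Barzilai and Borwein (BB) [1] are

$$
\alpha_k^{BB1}=\frac{s_{k-1}^\top s_{k-1}}{s_{k-1}^\top y_{k-1}},\qquad
\alpha_k^{BB2}=\frac{s_{k-1}^\top y_{k-1}}{y_{k-1}^\top y_{k-1}} .
$$

Although these stepsizes may increase $f$, Raydan [2] proved convergence on (1), and Dai and Liao [3] proved that it is $R$-linear. Friedlander et al. [4] allowed bounded retards, and Dai [5] covered many further rules by his Property A. Li and Sun [6] obtained the factor $1-1/\kappa$ for BB1, and Huang [7] obtained explicit factors under Property A. Recently Yang and Yuan [8] showed that the sharp factor of either BB method is $(\kappa-1)/(\kappa+1)$.

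Li and Huang [9] observed that, apart from a positive lower bound on the stepsizes, a single inequality is enough. For a function $\psi$ that is positive on $[\lambda_1,\lambda_n]$ and given there by a Laurent series, let

$$
\alpha^\psi(g)=\frac{g^\top\psi(A)g}{g^\top A\psi(A)g}.
$$

**Property B** [9]. There are $m$, $M_1$ and $\psi$ such that $\lambda_1\le\alpha_k^{-1}\le M_1$ and $\alpha_k\le\alpha^\psi(g_{v(k)})$ for some index $v(k)$ with $\max\{k-m+1,0\}\le v(k)\le k$.

They proved that Property B gives $R$-linear convergence with factor $1-\lambda_1/M_1$. Thus the formula for the stepsize does not matter as long as it stays below a certain bound. It is natural to ask for a converse: *must a convergent stepsize rule obey a bound of this kind?*

The basic test case is the class of two-point stepsizes

$$
\alpha_k=h(t_k)\,\alpha_k^{BB1},\qquad
t_k=\frac{\alpha_k^{BB2}}{\alpha_k^{BB1}}=\cos^2\angle(s_{k-1},y_{k-1}),\qquad k\ge1, \tag{3}
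$$

where $h:(0,1]\to(0,\infty)$, $h(1)=1$, and $\alpha_0>0$ is arbitrary. Every positive function of $(s_{k-1},y_{k-1})$ that is rotation invariant and scales like $\|s_{k-1}\|/\|y_{k-1}\|$ has the form (3). The condition $h(1)=1$ says that the secant equation $s_{k-1}=\alpha_ky_{k-1}$ holds whenever it is solvable. The class contains BB1, BB2, their geometric mean [10] and their convex combinations [11].

Steps longer than BB1 have been studied by Ferrandi, Hochstenbach and Krejić [12] and by Xu [13]. The closest work is [12], which adapts Property A to inverse stepsizes bounded below by a fraction greater than $1/2$ of the usual bound. This covers the rule

$$
\alpha_k=\frac{\rho\,\alpha_k^{BB1}-\alpha_k^{BB2}}{\rho-1} \tag{4}
$$

for $\rho>2$.

The number two is familiar from relaxed steepest descent [14], where it marks the loss of monotonicity. That explanation does not apply to (3), which is nonmonotone already for $h\equiv1$. Moreover, $h$ may exceed two only on a short interval, which the iterates have no evident reason to revisit. We know of no earlier necessary condition for this class.

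In this paper we prove that, for real analytic $h$, method (3) converges on all problems (1) if and only if $h\le2$. The sufficiency is a modest extension of known arguments. The main contribution is the necessity, which holds under much weaker assumptions than analyticity. For example, (4) with $\rho>1$ converges on all problems exactly when $\rho\ge2$. We also replace $\alpha^\psi$ in Property B by an arbitrary continuous, scale-invariant bound and compute the exact worst-case $R$-factor. It is less than one precisely when the bound lies below $\omega\alpha^\psi$ for some $\psi$ and some $\omega<2$.

Section 2 contains the results and their proofs. Section 3 discusses their scope.

## 2 Main results

The gradients satisfy $g_{k+1}=(I-\alpha_kA)g_k$, so they stay in the span of the projections of $g_0$ onto the eigenspaces of $A$. We therefore take

$$
A=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\},\qquad 0<\lambda_1<\dots<\lambda_n,
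$$

and write $g^{(i)}$ for the $i$-th component of $g$.

Let $\phi:\mathbb R^n\setminus\{0\}\to(0,\infty)$ be continuous, with $\phi(cg)=\phi(g)$ for all $c\ne0$. Fix $M_1>\lambda_n$ such that $1/M_1\le\min\phi$.

**Property B($\phi$).** There is an integer $m\geq 1$ such that, for every $k\ge1$ with $g_k\neq0$,

$$
1/M_1\le\alpha_k\le\phi(g_{v(k)})\quad\text{for some } v(k) \text{ with } \max\{k-m+1,0\}\le v(k)\le k .
$$

Let $\theta(\phi)$ be the supremum of $\limsup_k\|g_k\|^{1/k}$ over all $g_0$, all $m$ and all stepsize sequences with this property. Define

$$
F_l=\{g\ne0:\ g^{(1)}=\dots=g^{(l-1)}=0\},\qquad
\Omega(\phi)=\max_{1\le l\le n}\ \max_{g\in F_l}\ \lambda_l\,\phi(g).
$$

The maxima exist by compactness of the unit sphere. The upper bound in our first theorem uses the induction on components of [2, 6, 9].

**Theorem 1.** *We have*

$$
\theta(\phi)=\max\Big\{1-\frac{\lambda_1}{M_1},\ \Omega(\phi)-1\Big\} \tag{5}
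$$

*and*

$$
\Omega(\phi)=\inf_\psi\ \max_{g\ne0}\frac{\phi(g)}{\alpha^\psi(g)}. \tag{6}
$$

*The infimum is unchanged if $\psi$ is restricted to $\psi_N(z)=z^{-N}$, $N=1,2,\dots$*

*Proof.* Write $\Omega=\Omega(\phi)$.

*Upper bound in (5).* Let $\theta$ exceed the right-hand side of (5), and consider a nonterminating sequence with Property B($\phi$). The stepsizes are bounded, so there is $S\ge1$ with $\|I-\alpha_kA\|\le S$ for all $k$. We prove by induction on $l$ that $|g_k^{(l)}|/\theta^k$ is bounded. Note that $1-\alpha_k\lambda_l\le\theta$ for all $l$ and all $k\ge1$.

For $l=1$ and $k\ge 1$ we also have $\alpha_k\lambda_1\le\Omega<1+\theta$. Hence $|g_{k+1}^{(1)}|\le\theta|g_k^{(1)}|$.

Let $l\ge2$, put $P(g)=\big(\sum_{i<l}(g^{(i)})^2\big)^{1/2}$, and assume $P(g_k)\le C\theta^k$ for all $k$. The unit vectors with $\lambda_l\phi(g)\ge1+\theta$ form a compact set disjoint from $F_l$. So there is $D$ such that

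$$
\lambda_l\phi(g)\ge1+\theta\quad\Longrightarrow\quad\|g\|\le D\,P(g).
$$

For each $k\ge1$, either $|1-\alpha_k\lambda_l|\le\theta$, or $\lambda_l\phi(g_{v(k)})\ge\lambda_l\alpha_k>1+\theta$. In the second case

$$
|g_{k+1}^{(l)}|\le S^m\|g_{v(k)}\|\le S^mDC\theta^{v(k)}\le C'\theta^{k+1},
$$

where $C'=S^mDC\max\{1,\theta^{-m}\}$. In both cases

$$
|g_{k+1}^{(l)}|/\theta^{k+1}\le\max\{|g_k^{(l)}|/\theta^k,\ C'\},
$$

which completes the induction.

*Lower bound in (5).* The choice $g_0=(1,0,\dots,0)^\top$, $\alpha_k\equiv1/M_1$ gives the factor $1-\lambda_1/M_1$. It remains to show $\theta(\phi)\ge\Omega-1$ when $\Omega>1$.

Choose $l$ and $g_0\in F_l$ such that $\bar\alpha=\phi(g_0)$ satisfies $\lambda_l\bar\alpha=\Omega$. Let $\pi_N$ be the polynomial of degree at most $n-l$ with

$$
\pi_N(\lambda_j)=\Big(\frac{\bar\alpha\lambda_l-1}{\bar\alpha\lambda_j-1}\Big)^N,\qquad j=l,\dots,n .
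$$

As $N\to\infty$, $\pi_N(z)$ tends to $\prod_{j>l}(z-\lambda_j)/(\lambda_l-\lambda_j)$. For large $N$ it therefore has $n-l$ real zeros, close to $\lambda_{l+1},\dots,\lambda_n$. These zeros lie in $(1/\bar\alpha,M_1)$.

Take $N$ steps of size $\bar\alpha$, followed by the reciprocals of these zeros. All $m=N+n-l$ stepsizes lie in $[1/M_1,\phi(g_0)]$. Together they multiply each component $j\ge l$ by

$$
(1-\bar\alpha\lambda_j)^N\,\frac{\pi_N(\lambda_j)}{\pi_N(0)}=\frac{(1-\Omega)^N}{\pi_N(0)} .
$$

Thus $g_m$ is a nonzero multiple of $g_0$. The block can be repeated forever, with $v(k)$ the first index of the current block. The resulting factor is $\big((\Omega-1)^N/|\pi_N(0)|\big)^{1/m}$, which tends to $\Omega-1$ as $N\to\infty$.

*Proof of (6).* On $F_l$ we have $\alpha^\psi\le1/\lambda_l$. So $\max\phi/\alpha^\psi\ge\Omega$ for every $\psi$.

Conversely, let $w_N$ be a unit vector maximizing $\phi/\alpha^{\psi_N}$. Pass to a subsequence with $w_N\to w$, and let $l$ be the first index with $w^{(l)}\ne0$. Then

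$$
\frac1{\alpha^{\psi_N}(w_N)}\le\lambda_l+\frac{\lambda_n}{(w_N^{(l)})^2}\sum_{i>l}\Big(\frac{\lambda_l}{\lambda_i}\Big)^N\longrightarrow\lambda_l .
$$

Hence the infimum over $N$ is at most $\lambda_l\phi(w)\le\Omega$. ∎

Since $\Omega(\alpha^\psi)=1$, formula (5) contains the $R$-factor of [9]. It also gives a first converse.

**Corollary 1.** *We have $\theta(\phi)<1$ if and only if $\phi\le\omega\alpha^\psi$ for some $\omega<2$ and some $\psi$, which may be taken to be a negative power. If $\Omega(\phi)>2$, some sequence with Property B($\phi$) diverges geometrically.*

This is analogous to the theorem of Chazan and Miranker [15], which ties convergence of a linear iteration under all bounded delays to contraction in a weighted maximum norm.

The divergent sequences above use long retards and freely shortened steps. Method (3) allows neither, since its trajectory is determined by $x_0$ and $\alpha_0$. Our main theorem shows that the threshold is still two.

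**Theorem 2.** *Let $h:(0,1]\to(0,\infty)$ be continuous with $h(1)=1$, and apply (2) with the stepsize (3).*

*(i) Suppose $h\le2$ on $(0,1]$. Then for every problem (1), every $x_0$ and every $\alpha_0>0$, the iteration terminates or $\|g_k\|$ tends to zero $R$-linearly.*

*(ii) Suppose that $h$ has a finite left derivative $h'(1)$, and that $h(t)/t$ is not constant on any nondegenerate interval. If $h(t)>2$ for some $t$, then for every $\alpha_0>0$ there are a problem (1) with $n=5$, a point $x_0$ and a number $\Gamma>1$ such that*

$$
\alpha_{k+7}=\alpha_k,\qquad\|g_{k+7}\|=\Gamma\|g_k\|>0\qquad\text{for all }k\ge0 .
$$

For $g\ne0$ put $c_j=g^\top A^jg$ and

$$
t(g)=\frac{c_1^2}{c_0c_2},\qquad\Lambda(g)=\frac{c_1}{c_0\,h(t(g))}.
$$

Then (3) reads $\alpha_{k+1}^{-1}=\Lambda(g_k)$. The value $\Lambda(g)$ depends only on the numbers $(g^{(i)})^2/\|g\|^2$, which we call the *shares* of the eigenvalues in $g$.

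Under the assumptions of (ii), define

$$
\chi(Y)=\frac{t}{h(t)}\Big|_{t=Y/(1+Y)}\quad(Y>0),\qquad q(z)=(z-1)+h'(1)(z-1)^2 .
$$

The function $\chi$ is positive and continuous, is constant on no interval, and tends to $1$ as $Y\to\infty$. We need two lemmas, both under the assumptions of (ii).

**Lemma 1.** *There is $t_*\in(0,1)$ such that the numbers*

$$
\omega=h(t_*),\qquad a=\frac1{t_*}-1,\qquad z_*=\chi\Big(\frac{a\,\omega^2}{(\omega-1)^2}\Big)
$$

*satisfy $\omega>2$, $z_*\ne\frac12$ and $q(z_*)\ne0$. In particular $z_*\ne1$.*

*Proof.* Let $(t',t'')$ be a component of the open set $\{t\in(0,1):h(t)>2\}$. On it consider

$$
Y(t)=\Big(\frac1t-1\Big)\frac{h(t)^2}{(h(t)-1)^2}.
$$

We have $t''<1$ and $h(t'')=2$, so $Y(t)\to4(1/t''-1)$ as $t\to t''$. As $t\to t'$, $Y(t)$ tends to $4(1/t'-1)$ if $t'>0$, and to $\infty$ if $t'=0$. The range of $Y$ is therefore a nondegenerate interval. On it $\chi$ takes infinitely many values, and at most three values are excluded. ∎

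**Lemma 2.** *Let $\mu_j=g^\top(A-I)^jg/\|g\|^2$. As $\mu_2\to0$, uniformly in $A$ and $g$,*

$$
\Lambda(g)=1+\mu_1+h'(1)(\mu_2-\mu_1^2)+o(\mu_2).
$$

*Proof.* We have $\mu_1^2\le\mu_2$ and

$$
1-t(g)=\frac{\mu_2-\mu_1^2}{1+2\mu_1+\mu_2}.
$$

Hence $1/h(t(g))=1+h'(1)(\mu_2-\mu_1^2)+o(\mu_2)$. Multiply by $c_1/c_0=1+\mu_1$. ∎

The idea for (ii) is as follows. Two very long steps multiply the component of a tiny eigenvalue by about $(\omega-1)^2>1$, and they amplify the other components far more. Five short steps then restore the original shares while barely changing the first component. The rule must generate these five steps itself. To arrange this we use two auxiliary eigenvalues, each of which adjusts one stepsize and is almost annihilated by the step just before it.

*Proof of Theorem 2.* (i) Let $\phi=1/\Lambda$. The stepsizes have Property B($\phi$) with $m=2$ and $M_1$ large. For $g\in F_l$,

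$$
\lambda_l\phi(g)=h(t(g))\,\lambda_lc_0/c_1 .
$$

This equals $1$ if $g$ is an eigenvector for $\lambda_l$. Otherwise $c_1>\lambda_lc_0$, and it is less than $2$. The maximum defining $\Omega(\phi)$ is attained, so $\Omega(\phi)<2$ and Theorem 1 applies.

(ii) Take $t_*,\omega,a,z_*$ from Lemma 1, and put $u=q(z_*)\neq0$.

*Step 1: a box of parameters.* Define

$$
Z(\omega_0)=\chi\Big(\frac{a\,\omega_0^2}{(\omega_0-1)^2}\Big),\qquad
K=K(\omega_0,\omega_1,z)=\frac{\omega_0\omega_1\,|1-1/z|\,u^2}{(\omega_0-1)(\omega_1-1)} .
$$

Then $Z(\omega)=z_*$ and $K(\omega,\omega,z_*)>0$. We have $\chi(1/a)=t_*/\omega<\frac12$, and $\chi(Y)\to1$ as $Y\to\infty$. So there are $0<\nu_-<\nu_+$ such that

$$
\chi(aK^2\nu_-^2)<\tfrac12<\chi(aK^2\nu_+^2) \tag{7}
$$

at $(\omega_0,\omega_1,z)=(\omega,\omega,z_*)$.

Choose $\delta>0$ so small that (7) and

$$
\omega_0,\omega_1>2,\qquad z>0,\qquad z\notin\{\tfrac12,1\},\qquad \tfrac12<q(z)/u<2 \tag{8}
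$$

hold whenever $|\omega_0-\omega|$, $|\omega_1-\omega|$ and $|z-z_*|$ are at most $\delta$. Then choose $\delta'\in(0,\delta]$ such that

$$
|Z(\omega_0)-z_*|<\delta\quad\text{for }|\omega_0-\omega|\le\delta'. \tag{9}
$$

Let $Q$ be the box of all $(\omega_0,\omega_1,z,\beta,\eta,\zeta,\nu)\in\mathbb R^7$ with

$$
|\omega_0-\omega|\le\delta',\qquad|\omega_1-\omega|\le\delta',\qquad|z-z_*|\le\delta,
$$

$$
\tfrac12\le\beta\le2,\qquad\tfrac12\nu_-\le\eta\le2\nu_+,\qquad|\zeta|\le\tfrac12,\qquad\nu_-\le\nu\le\nu_+ .
$$

Below, $\tau>0$ is small. All limits and all symbols $o$ and $O$ refer to $\tau\to0$ and are uniform on $Q$.

*Step 2: stepsizes and eigenvalues.* For a point of $Q$, prescribe the inverse stepsizes

$$
r_0=\frac{\tau^3}{\omega_0},\quad r_1=\frac{\tau^3}{\omega_1},\quad r_2=z,\quad r_3=1+u\tau,\quad r_4=1+u\nu\tau^2,\quad r_5=1,\quad r_6=\frac12 .
$$

Let $p(\lambda)=\prod_{k=0}^6(1-\lambda/r_k)$. Set $\lambda_1=\tau^3$ and

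$$
\Gamma=p(\lambda_1)=(\omega_0-1)(\omega_1-1)+o(1).
$$

By (8) and compactness, $\Gamma>1$ on $Q$ for small $\tau$.

The first two factors of $p$ have product $\tau^{-6}(\omega_0\lambda-\tau^3)(\omega_1\lambda-\tau^3)$. Multiplying by the other five gives

$$
p(z+\tau^6\xi)\to L'\xi,\qquad p(r_3+\tau^4\xi)\to L\xi,\qquad p(1+\tau^3\xi)\to\nu L\xi, \tag{10}
$$

coefficientwise as polynomials in $\xi$, where

$$
L'=-\omega_0\omega_1z(1-z)^3(1-2z),\qquad L=\omega_0\omega_1(1-1/z)u^2 .
$$

By (8), the three slopes are bounded away from zero on $Q$. Hence, on a fixed large interval of $\xi$ and for small $\tau$, each polynomial on the left of (10) has nonvanishing derivative and takes each of the values $\pm\Gamma$ exactly once. The corresponding points depend continuously on the parameters.

Use the value $\Gamma$ for the first two polynomials and both values for the third. We obtain

$$
\lambda_2=z+\Big(\frac\Gamma{L'}+o(1)\Big)\tau^6,\qquad
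\lambda_3=r_3+\Big(\frac\Gamma L+o(1)\Big)\tau^4,\qquad
\lambda_\pm=1\pm\Big(\frac1{K\nu}+o(1)\Big)\tau^3. \tag{11}
$$

Let $A=\operatorname{diag}\{\lambda_1,\lambda_2,\lambda_3,\lambda_-,\lambda_+\}$. These eigenvalues are positive and distinct, though not necessarily listed in increasing order. Each satisfies $|p(\lambda_i)|=\Gamma$.

Choose $g_0$ with positive components such that

$$
(g_0^{(1)})^2=1,\quad(g_0^{(2)})^2=\frac{a\beta}{z^4}\tau^7,\quad(g_0^{(3)})^2=a\eta\tau^7,\quad(g_0^{(\pm)})^2=a\,\frac{1\pm\zeta}2\,\tau^6 .
$$

Define $g_{k+1}=(I-A/r_k)g_k$ for $k=0,\dots,6$. Then

$$
|g_7^{(i)}|=\Gamma|g_0^{(i)}|\quad\text{for all }i. \tag{12}
$$

It remains to choose the parameters so that the prescribed stepsizes obey the rule, that is,

$$
\Lambda(g_k)=r_{k+1}\quad(k=0,\dots,5),\qquad\Lambda(g_6)=r_0. \tag{13}
$$

*Step 3: the values $\Lambda(g_k)$.* By (8) and (11), each $(g_k^{(i)})^2$ lies between two positive constant multiples of $\tau^e$, with $e$ given in the following table.

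| | $k=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
| $\lambda_1$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\lambda_2$ | 7 | 1 | −5 | 7 | 7 | 7 | 7 |
| $\lambda_3$ | 7 | 1 | −5 | −5 | 3 | 5 | 7 |
| $\lambda_\pm$ | 6 | 0 | −6 | −6 | −4 | 0 | 6 |

*The cases $k=0$ and $k=6$.* For $g_0$ we have

$$
c_0=1+o(1),\qquad c_1=\tau^3(1+o(1)),\qquad c_2=\tau^6(1+a+o(1)),
$$

so $t(g_0)\to1/(1+a)=t_*$. By (12),

$$
(g_6^{(i)})^2=\Gamma^2(1-2\lambda_i)^{-2}(g_0^{(i)})^2 .
$$

The factor $(1-2\lambda_i)^{-2}$ is bounded for $i=2$ and tends to $1$ for the other indices. So $g_6/\Gamma$ satisfies the same three estimates as $g_0$. Therefore

$$
\tau^3/\Lambda(g_0)\to\omega,\qquad\tau^3/\Lambda(g_6)\to\omega. \tag{14}
$$

*The cases $k=1$ and $k=5$.* The components belonging to $\lambda_2$ and $\lambda_3$ tend to zero. Also $\lambda_1\to0$ and $\lambda_\pm\to1$. Let $Y$ denote the limit of $\big((g_k^{(+)})^2+(g_k^{(-)})^2\big)/(g_k^{(1)})^2$. Then $c_1/c_0$, $c_2/c_0$ and $t(g_k)$ all tend to $Y/(1+Y)$, so $\Lambda(g_k)\to\chi(Y)$.

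For $k=1$ we have $Y=a\omega_0^2/(\omega_0-1)^2$. For $k=5$,

$$
Y=\frac{a\tau^6\cdot\tau^{-12}\omega_0^2\omega_1^2\cdot(1-1/z)^2\cdot u^2\tau^2\cdot u^2\nu^2\tau^4}{(\omega_0-1)^2(\omega_1-1)^2}=aK^2\nu^2 .
$$

Therefore

$$
\Lambda(g_1)\to Z(\omega_0),\qquad\Lambda(g_5)\to\chi(aK^2\nu^2). \tag{15}
$$

*The case $k=2$.* For $i\ne1$, the first two steps multiply $(g_0^{(i)})^2$ by $\tau^{-12}\omega_0^2\omega_1^2\lambda_i^4(1+o(1))$. So the shares of $\lambda_1,\lambda_2,\lambda_3,\lambda_\pm$ in $g_2$ are, respectively,

$$
O(\tau^6),\qquad(\beta+o(1))\tau,\qquad(\eta+o(1))\tau,\qquad\tfrac12(1\pm\zeta)+o(1).
$$

Thus $\mu_j=\beta(z-1)^j\tau+o(\tau)$ for $j=1,2$. Lemma 2 gives

$$
\Lambda(g_2)=1+\beta q(z)\tau+o(\tau). \tag{16}
$$

*The case $k=3$.* The step $1/r_2$ multiplies the squared components of $\lambda_3$ and $\lambda_\pm$ by $(1-1/z)^2+o(1)$. Their shares therefore keep the form just given, while $\lambda_1$ and $\lambda_2$ have total share $O(\tau^6)$. Since $\lambda_3-1=u\tau+O(\tau^4)$ and $\lambda_\pm-1=O(\tau^3)$, we get $\mu_1=u\eta\tau^2+o(\tau^2)$ and $\mu_2=O(\tau^3)$. Lemma 2 gives

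$$
\Lambda(g_3)=1+u\eta\tau^2+o(\tau^2). \tag{17}
$$

*The case $k=4$.* The step $1/r_3$ multiplies the squared components of $\lambda_\pm$ by $u^2\tau^2(1+o(1))$. By the table, the other three eigenvalues have total share $O(\tau^4)$. So the shares of $\lambda_\pm$ are still $\frac12(1\pm\zeta)+o(1)$. By (11), $\mu_1=\zeta\tau^3/(K\nu)+o(\tau^3)$ and $\mu_2=O(\tau^4)$. Lemma 2 gives

$$
\Lambda(g_4)=1+\frac{\zeta}{K\nu}\tau^3+o(\tau^3). \tag{18}
$$

*Step 4: closing the cycle.* System (13) is equivalent to $E_\tau=0$, where $E_\tau:Q\to\mathbb R^7$ is the continuous map below. By (14)–(18) it converges uniformly on $Q$:

$$
E_\tau=\begin{pmatrix}
\omega_0-\tau^3/\Lambda(g_6)\\
\omega_1-\tau^3/\Lambda(g_0)\\
z-\Lambda(g_1)\\
(\Lambda(g_2)-r_3)/(u\tau)\\
(\Lambda(g_3)-r_4)/(u\tau^2)\\
(\Lambda(g_4)-1)/\tau^3\\
\Lambda(g_5)-\frac12
\end{pmatrix}
\longrightarrow
E_0=\begin{pmatrix}
\omega_0-\omega\\
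\omega_1-\omega\\
z-Z(\omega_0)\\
\beta q(z)/u-1\\
\eta-\nu\\
\zeta/(K\nu)\\
\chi(aK^2\nu^2)-\frac12
\end{pmatrix}.
$$

Order the variables as $(\omega_0,\omega_1,z,\beta,\eta,\zeta,\nu)$. By (7)–(9) and the definition of $Q$, the $j$-th component of $E_0$ is negative on the face of $Q$ where the $j$-th variable is smallest, and positive on the opposite face. The faces are compact, so the same holds for $E_\tau$ when $\tau$ is small.

The Poincaré–Miranda theorem [16] states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ with this sign property has a zero. Hence (13) has a solution in $Q$.

For this solution take $b=0$, $x_0=A^{-1}g_0$ and $\alpha_0=1/r_0$. By (13), method (3) produces $g_1,\dots,g_7$ and then $\alpha_7=\alpha_0$. Since $\Lambda$ depends only on the shares, (12) and induction give

$$
\alpha_{k+7}=\alpha_k,\qquad |g_{k+7}^{(i)}|=\Gamma|g_k^{(i)}|\qquad\text{for all } k \text{ and } i.
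$$

Finally, keep $g_0$ fixed, multiply $A$ by a positive constant and divide $\alpha_0$ by the same constant. This leaves all gradients unchanged, so any prescribed $\alpha_0>0$ can be obtained. ∎

For analytic rules the theorem is a complete classification.

**Corollary 2.** *Let $h:(0,1]\to(0,\infty)$ be real analytic on $(0,1)$ and differentiable at $1$, with $h(1)=1$. Method (3) converges for all problems (1), all $x_0$ and all $\alpha_0>0$ if and only if $h\le2$. In particular:*

*(i) for $\gamma\ge0$, the rule $\alpha_k=\gamma\alpha_k^{BB1}+(1-\gamma)\alpha_k^{BB2}$ always converges if and only if $\gamma\le2$;*

*(ii) for $\rho>1$, rule (4) always converges if and only if $\rho\ge2$;*

*(iii) for $\gamma\in\mathbb R$, the rule $\alpha_k=(\alpha_k^{BB1})^\gamma(\alpha_k^{BB2})^{1-\gamma}$ always converges if and only if $\gamma\le1$.*

*Proof.* If $h(t)/t$ is constant on an interval, then analyticity and $h(1)=1$ give $h(t)\equiv t$, and Theorem 2(i) applies. Otherwise both parts of Theorem 2 are available. In (i) we have $h(t)=\gamma+(1-\gamma)t$, and (ii) is the case $\gamma=\rho/(\rho-1)$. In (iii) we have $h(t)=t^{1-\gamma}$. ∎

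**Example 1.** For $\alpha_k=3\alpha_k^{BB1}-2\alpha_k^{BB2}$ we have $h(t)=3-2t$ and $\chi(Y)=Y/(Y+3)$. The choice $t_*=1/4$ gives $\omega=5/2$, $a=3$, $z_*=25/34$ and $u=-117/289$. The map $E_0$ has a single zero, at which $K\nu=1$. The divergent problems therefore have eigenvalues

$$
\tau^3,\qquad\tfrac{25}{34}+o(1),\qquad1-\tfrac{117}{289}\tau+O(\tau^4),\qquad1\pm\tau^3(1+o(1)).
$$

The gradient norm is multiplied by $9/4+o(1)$ every seven iterations.

**Remark 1.** Periodic orbits of the normalized BB1 iteration have been used before for other purposes. The identity $|p(\lambda_i)|=\text{const}$ along such an orbit appears in [8], where it yields an upper bound on the rate. Li, Jiang and Hong [17] used a computer-assisted attracting orbit, also of period seven, to rule out superlinear convergence of BB1 on an open set. In both works the gradients tend to zero. Here we prescribe the stepsizes first and fit the spectrum to them, which lets one construction serve all the rules in Theorem 2(ii).

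**Remark 2.** If shortened steps and longer retards are allowed, continuity of $h$ alone makes the bound $h\le2$ necessary. Suppose $h(t_*)>2$. Take $a=1/t_*-1$, $A=\operatorname{diag}\{\varepsilon,1\}$ and $g=(1,\sqrt a\,\varepsilon)^\top$. Then $\lambda_1/\Lambda(g)\to h(t_*)$ as $\varepsilon\to0$. So $\Omega(1/\Lambda)>2$ for small $\varepsilon$, and Corollary 1 gives a divergent sequence.

## 3 Some discussions

We have obtained two converses to the theorem of Li and Huang. For a fixed Hessian, every continuous, scale-invariant stepsize bound that guarantees an $R$-factor below one, uniformly over bounded retards, is dominated by $\omega\alpha^\psi$ for some $\omega<2$. For an analytic two-point rule, convergence on all quadratics already forces $\alpha_k\le2\alpha_k^{BB1}$.

Together these results show that robustness is automatic. If an analytic rule (3) converges on all quadratics, then $h\le2$, and so $\Omega(1/\Lambda)<2$ for every $A$. By Theorem 1, the rule then remains $R$-linearly convergent under all bounded retards. It also remains so under any shortening of the steps that keeps them bounded away from zero. Its cyclic and alternate variants therefore need no separate convergence proof.

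Theorem 2(ii) has three limitations.

- It produces particular divergent trajectories on ill-conditioned problems. We do not claim that divergent starting points have positive measure, or that dimension five is minimal.
- The first stepsize is a prescribed number. We have not constructed a divergent trajectory that starts with an exact line search.
- The assumption on $h(t)/t$ excludes nonanalytic rules that are proportional to BB2 on a whole interval of angles. It is used only in Lemma 1, and we do not know whether it can be removed.
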